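# Variable selection in unidentified and misspecified neural network regression models with dependent data: a uniformly valid subsampling test

Claude

*Autonomous unpublished manuscript*

**Abstract**

The subsampling test of La Rocca and Perna (2005) judges a set of inputs by the squared partial derivatives of a fitted neural network. Its justification requires the regression function to be a network, and the weights of that network to be regularly identified. Both requirements are removed here, for least squares fits of networks of any fixed size with bounded weights and an analytic, nonpolynomial activation. The device is to fit a spline in the untested inputs together with the network. We assume strong mixing, a nondegenerate long-run variance, and enough combined Hölder smoothness of the regression function and of a positive design density on a cube. The level of the test then converges to the nominal one uniformly over the nonparametric null hypothesis. The test is consistent against every continuous alternative on the cube. Over analytic networks of any fixed size with bounded weights, it uniformly detects mean squared derivatives of larger order than $1/T$, which is the optimal rate. Under similar conditions, the test without the spline keeps its pointwise level at unidentified networks. It can, however, reject a true null with probability tending to one when the regression function is not a network.

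*Keywords:* Neural networks; Loss of identifiability; Misspecification; Strong mixing; Subsampling; Uniform validity

## 1. Introduction

The relevance of an input to a neural network regression can be measured by the mean square of the corresponding partial derivative. White and Racine (2001) based a test on this measure for independent data. La Rocca and Perna (2005) extended it to mixing sequences, and proved that subsampling gives it the nominal asymptotic level and power tending to one. Their theorem concerns one fixed process. It treats the regression function as exactly equal to a network, and it needs a unique weight vector that can be estimated with an asymptotically normal error. These requirements pull in opposite directions, since a small network leaves an approximation error and a large one may have redundant units.

Later work has addressed the two difficulties separately. Networks with redundant units are studied by Watanabe (2009) and Rynkiewicz (2016), whose results concern likelihoods, prediction errors and sums of squares. Subsampling the relevance statistic requires in addition a limit law for derivatives, and a proof that this law has no atoms. Approximation error is treated for independent data by Horel and Giesecke (2020) and Fan et al. (2024), who let the network grow, and by Ballarin et al. (2026), who also freeze the hidden weights at random values.

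Outside the relevance measure approach, omnibus significance tests go back to Chen and Fan (1999) and Delgado and González Manteiga (2001), so detection at rate $T^{-1/2}$ in a fixed direction is not new. Recent time series tests based on learned nuisance functions include Hui et al. (2025) and Shi and Shah (2026). We know of no result that gives the relevance statistic of a trained network a uniformly exact asymptotic level, or the optimal detection rate over a whole class of networks. Uniformity matters here because subsampling can lose it near nonregular points (Andrews and Guggenberger, 2010; Romano and Shaikh, 2012).

This paper has two purposes. The first is to obtain both properties, with neither identifiability nor correct specification, by fitting a spline in the untested inputs along with the network. We work with least squares, analytic networks of fixed size with bounded weights, and Hölder conditions on a cube. The errors may be serially correlated, provided that their long-run variance is nondegenerate, and the mixing rate may be polynomial. The second purpose is to determine which of the two requirements the unmodified test needs. For pointwise validity, it turns out, identifiability can be dropped and correct specification cannot.

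Section 2 states the conditions on the process and the network, and Section 3 introduces the augmented model. Section 4 gives the limit law of the statistic. Section 5 contains the main result, on the level and power of the subsampling test. Section 6 treats the unmodified test, and Section 7 lists some limitations. All proofs are in the appendix.

## 2. The process and the network model

Let $Y_t=g(X_t)+\epsilon_t$, $t=1,\dots,T$, where $X_t\in\mathbb R^d$ may contain lags of $Y_t$. Write $X_t=(U_t,V_t)$, where $V_t$ collects the inputs under test and $U_t\in\mathbb R^{d_0}$, $1\le d_0<d$, collects the others.

We study $g$ on $K=[-1,1]^d$, which after rescaling can be any box, and put $\chi_t=I(X_t\in K)$. The regressors need not be bounded. Fix constants $L\ge1$, $p>2$, $\lambda>p/(p-2)$ and $s,s'>0$, and let $\|\cdot\|_{C^s}$ denote the Hölder norm.

**Assumption A (Data generating process).**

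(i) The sequence $(Y_t,X_t)$ is strictly stationary, with strong mixing coefficients $\alpha_{\rm mix}(j)\le Lj^{-\lambda}$. Also $\mathbb E(\epsilon_t\mid X_t)=0$ and $\mathbb E|\epsilon_t|^p\le L$.

(ii) For every bounded measurable $h$ that vanishes outside $K$,
$$\sum_{j\in\mathbb Z}\operatorname{Cov}\{\epsilon_0h(X_0),\epsilon_jh(X_j)\}\ge L^{-1}\,\mathbb E\,h(X_0)^2 .$$

(iii) On $K$, the law of $X_t$ has a density $q$ with $q\ge L^{-1}$ and $\|q\|_{C^{s'}}\le L$.

We denote by $\mathcal P$ the class of laws satisfying Assumption A. Condition (ii) holds if $\epsilon_t$ has mean zero given $X_t$ and the past, and $\mathbb E(\epsilon_t^2\mid X_t)\ge L^{-1}$. It also holds if the errors are independent of the regressors and have spectral density at least $(2\pi L)^{-1}$.

**Assumption B (Network).** The function $f_\theta(x)$ is a fully connected feed-forward network with biases, a linear output unit, and any fixed positive numbers of hidden layers and units. Its activation $\phi$ is real analytic on $\mathbb R$ and is not a polynomial. The set $\Theta$ consists of all weight vectors with entries in $[-R,R]$, for a fixed $R>0$.

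The logistic, hyperbolic tangent, softplus and GELU activations all qualify. No relation between $g$ and the network is assumed.

## 3. Relevance measures in an augmented model

The hypothesis of interest concerns the regression function itself. We take as null class
$$\mathcal P_0=\{P\in\mathcal P:\ g(u,v)=g_0(u)\text{ on }K,\text{ for some }g_0\text{ with }\|g_0\|_{C^s}\le L\}.$$
For differentiable $g$, departures from it are measured by the relevance
$$m(P)=\mathbb E\,\chi_t|\nabla_vg(X_t)|^2 .$$

A network fitted on its own may use $V_t$ as a proxy for a function of $U_t$ that it cannot represent. To prevent this, we fit
$$\pi(u)+f_\theta^\circ(u,v),\qquad f^\circ_\theta(u,v)=f_\theta(u,v)-f_\theta(u,0),\tag{1}$$
where $\pi$ is a spline. The derivatives of (1) with respect to $v$ are still those of the network. This is the partialling-out idea of Robinson (1988), in the series form of Donald and Newey (1994).

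For a sample of length $n$, divide $[-1,1]^{d_0}$ into $J_n$ equal cubes. Let $\mathcal V_n$ be the space of functions that are polynomials of degree at most $\ell$ on each cube. No continuity across cubes is imposed.

**Assumption C (Estimation).**

(i) The degree satisfies $\ell+1\ge\max(s,s')$, and
$$n^{-1/2}J_n^{2-2/p}\to0,\qquad n^{1/2}J_n^{-(s+s')/d_0}\to0 .$$

(ii) The pair $(\hat\theta_n,\hat\pi_n)$ is a measurable function of the sample. It minimizes
$$\sum_{t=1}^n\chi_t\{Y_t-\pi(U_t)-f^\circ_\theta(X_t)\}^2$$
over $\Theta\times\mathcal V_n$, up to a deterministic tolerance $\eta_n\to0$.

Condition (i) can be met exactly when
$$s+s'>2d_0(1-1/p).\tag{2}$$
Either $g_0$ or $q$ may therefore have an arbitrarily small Hölder exponent if the other is smooth. Under geometric mixing, $p$ can be taken close to 2 and $s+s'>d_0$ suffices. By comparison, the familiar requirement that the product of the two minimax estimation rates be $o(T^{-1/2})$ reads $ss'>d_0^2/4$, which is stronger.

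## 4. The test statistic and its limit law

We use the statistic
$$\hat m_T=T^{-1}\sum_{t=1}^T\chi_t\,|\nabla_vf_{\hat\theta_T}(X_t)|^2.\tag{3}$$
Under the null, the hidden weights in (1) are never identified, so an expansion in $\theta$ is not available. We describe the limit in a function space instead.

Let $H$ be the $L^2$ Sobolev space of order $\ell+d+3$ on $K$, and let $H^*$ be its dual. For continuous $h$, put
$$\bar h(u)=\frac{\int h(u,v)q(u,v)\,dv}{\int q(u,v)\,dv},\qquad\tilde h=h-\bar h,$$
with integrals over $[-1,1]^{d-d_0}$. Define the quadratic forms
$$B_P(h)=\int_K\tilde h^2q\,dx,\qquad M_P(h)=\int_K|\nabla_vh|^2q\,dx .$$
Let $W_P$ be the centred Gaussian element of $H^*$ for which $\operatorname{Var}W_P(h)$ is the long-run variance of $\chi_t\epsilon_t\tilde h(X_t)$. Finally, let $\mathcal C$ be the closure in $H$ of $\{cf^\circ_\theta:c\in\mathbb R,\ \theta\in\Theta\}$. This cone need not be convex or lie in a finite-dimensional space.

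**Theorem 1.** *Let Assumptions B and C hold. For each $P\in\mathcal P_0$, the function $B_P(h)-2W_P(h)$ almost surely has a unique minimizer $\hat h$ on $\mathcal C$. The distribution function $G_P$ of $M_P(\hat h)$ is continuous on $\mathbb R$, and*
$$\sup_{P\in\mathcal P_0}\ \sup_{x}\ \big|P(T\hat m_T\le x)-G_P(x)\big|\to0 .$$

**Proof.** Given in Appendix A.

Limits given by projection on a cone go back to Chernoff (1954); see Drton (2009) for singular models. The delicate assertion is the continuity of $G_P$. The variable $M_P(\hat h)$ is a homogeneous function of $W_P$. In finite dimension this would exclude atoms away from zero, but in infinite dimension it does not.

## 5. Calibration by subsampling

For a block length $b$, let $\hat m_{b,t}$ be the statistic (3) computed from observations $t,\dots,t+b-1$, using the spline space $\mathcal V_b$. Put
$$\hat G_{T,b}(x)=\frac1{T-b+1}\sum_{t=1}^{T-b+1}I(b\,\hat m_{b,t}\le x),\qquad\hat c_{T,b}=\inf\{x:\hat G_{T,b}(x)\ge1-\alpha\},$$
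where $0<\alpha<1$. The block length may depend on the data. Let $\mathcal B_T$ be a deterministic set of candidates with
$$\min\mathcal B_T\to\infty,\qquad T^{-1}\sum_{b\in\mathcal B_T}b\to0,\tag{4}$$
and let $\hat b$ be any statistic with values in $\mathcal B_T$. For a single candidate, (4) is the usual condition of Politis et al. (1999). It also allows all powers of two between a diverging lower bound and an upper bound that is $o(T)$. The test rejects when $T\hat m_T>\hat c_{T,\hat b}$.

**Theorem 2.** *Let Assumptions B and C and condition (4) hold.*

*(a) The level is asymptotically exact, uniformly over the null:*
$$\sup_{P\in\mathcal P_0}\big|P(T\hat m_T>\hat c_{T,\hat b})-\alpha\big|\to0 .$$

*(b) Let $\mathcal K$ be a compact subset of $C(K)$ that contains no function of $u$ alone, and let $\kappa_T\to\infty$. Then $P(T\hat m_T>\hat c_{T,\hat b})\to1$, uniformly over all $P\in\mathcal P$ such that, on $K$,*
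$$g(u,v)=g_0(u)+\delta\Delta(u,v),\qquad\|g_0\|_{C^s}\le L,\quad\Delta\in\mathcal K,\quad(\kappa_T/T)^{1/2}\le\delta\le L .$$

**Proof.** Given in Appendix A.

The network need not approximate $\Delta$. It only has to be correlated with it, as in the specification tests of Bierens (1990) and Stinchcombe and White (1998), and a single hidden unit is enough. For analytic families the compactness required in (b) is automatic, even near their singular points.

**Corollary 3.** *Let the conditions of Theorem 2 hold.*

*(a) The test is consistent against each $P\in\mathcal P$ for which $g$ is continuous on $K$ and is not a function of $u$ alone there.*

*(b) Let $F(x,a)$ be real analytic near $K\times A$, where $A$ is a compact subset of a Euclidean space, and let $\kappa_T\to\infty$. The power tends to one uniformly over all $P\in\mathcal P$ with $g=F(\cdot,a)$ on $K$ for some $a\in A$ and $m(P)\ge\kappa_T/T$.*

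*(c) Take $F(x,a)=f_a(x)$, $A=\Theta$ and $L$ large enough. If $\kappa_T$ is a positive constant, no test of asymptotic level $\alpha$ on $\mathcal P_0$ has the property in (b).*

**Proof.** Given in Appendix A.

In (b), $F$ may be a network much wider and deeper than the one that is fitted.

## 6. Results for the unmodified test

Now fit $f_\theta$ alone, by minimizing $\sum\chi_t\{Y_t-f_\theta(X_t)\}^2$ over $\Theta$ up to a tolerance tending to zero. Compute (3) and its critical value as before. When $K$ contains the support of $X_t$, this is the test of La Rocca and Perna (2005) with the least squares estimator.

**Theorem 4.** *Let Assumption B and condition (4) hold, and consider the unmodified test.*

*(a) Let $P$ satisfy A(i) and A(ii), and let the law of $X_t$ dominate a positive multiple of Lebesgue measure on some cube in $K$. Suppose that $g=f_{\theta^*}$ for at least one $\theta^*\in\Theta$, and that $|g|<R$ if $g$ is constant. If $g$ does not depend on $v$, then $T\hat m_T$ has a continuous limit distribution and the rejection probability tends to $\alpha$. Otherwise the rejection probability tends to one.*

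*(b) For every network satisfying Assumption B, and $L$ large enough, there is a $P\in\mathcal P_0$ under which the rejection probability tends to one. It can be chosen with independent observations and infinitely differentiable $g$ and $q$.*

**Proof.** Given in Appendix A.

Part (a) allows redundant units, a singular information matrix and weights on the boundary of $\Theta$. Part (b) shows that no fixed architecture makes the approximation error negligible for this test.

## 7. Concluding remarks

With the spline in (1), the relevance test becomes a test about the regression function, and its level no longer depends on choosing the right number of hidden units.

Several limitations remain. The results concern nearly global least squares minimizers, and do not cover recursive estimators or other estimating functions. The network has fixed size, and analyticity excludes the ReLU activation. The choice of $J_n$ requires lower bounds on the smoothness, and we do not claim that (2) is sharp. When a regular network is correctly specified, the augmented test may have lower local power than the unmodified one, although the detection rate is the same. Finally, Theorem 2 permits a data-driven block length without identifying the best one, and we have not studied finite samples by simulation.

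## Appendix A. Proofs

The positive constants $c,C$ may change from line to line. We write $\|\cdot\|$ for the norm of $H$ and for the associated operator norms, and $\|\cdot\|_*$ for the norm of $C^{\ell+1}(K)$. A quadratic form and its bilinear form share a symbol.

Fix an orthonormal basis $(h_j)$ of $H$. The embedding of $H$ in the Sobolev space of order $\ell+2+\lfloor d/2\rfloor$ is Hilbert–Schmidt, and that space embeds in $C^{\ell+1}(K)$ (Adams and Fournier, 2003). Hence $\sum_j\|h_j\|_*^2<\infty$. For a random continuous linear map $Z$ from $H$ to a Euclidean space, it follows that
$$\mathbb E|Z(h)|^2\le a^2\|h\|_*^2\ \text{ for all }h\quad\Longrightarrow\quad\mathbb E\|Z\|^2\le Ca^2.\tag{A.1}$$
Random functionals that satisfy the premise with a common $a$ form a tight family in $H^*$, because $\sum_{j>N}\mathbb EZ(h_j)^2\to0$ uniformly.

Let $Z_t$ be a function of $(Y_t,X_t)$. Davydov's inequality (Doukhan, 1994) gives $|\operatorname{Cov}(Z_0,Z_j)|\le C\alpha_{\rm mix}(j)^{1-2/p}\|Z_0\|_p^2$. These bounds are summable, so
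$$\operatorname{Var}\Big(n^{-1/2}\sum_{t\le n}Z_t\Big)\le C\|Z_0\|_p^2.\tag{A.2}$$
In particular the covariance of $W_P$ has finite trace, so $W_P$ exists.

We also fix $\theta_1\in\Theta$ such that $f_{\theta_1}$ is a nonconstant function of $v_1$ alone. A chain with one active unit in each layer provides one.

The first lemma is a Bernstein inequality for analytic families. It rests on the Bautin ideal argument; see Françoise and Yomdin (1997).

**Lemma A.1.** *Let $\Phi(x,a)$ be real analytic near $K\times A$, with $A$ compact. There are $\rho>0$ and $C$ such that each $\Phi(\cdot,a)$, $a\in A$, extends holomorphically to $D=\{z\in\mathbb C^d:\operatorname{dist}(z,K)<\rho\}$, with*
$$\sup_D|\Phi(\cdot,a)|\le C\sup_K|\Phi(\cdot,a)| .$$
*Let $\mathcal D$ be the closure in $H$ of $\{c\Phi(\cdot,a):c\in\mathbb R,\ a\in A\}$. Its elements satisfy the same inequality, and its unit sphere is compact. A sequence in $\mathcal D$ that converges in $H$ converges locally uniformly on $D$.*

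**Proof.** For small $\rho$, $\Phi$ extends to a bounded holomorphic function on the product of $D$ and the complex $\rho$-neighbourhood of $A$. Fix $a_0\in A$. Let $E$ be the Banach space of bounded holomorphic functions on the complex ball with centre $a_0$ and radius $\rho$.

The ring of holomorphic germs at $a_0$ is Noetherian. The ideal $\mathcal I$ generated by the germs $\Phi(x,\cdot)$, $x\in K$, is therefore generated by finitely many of them, say $\Phi(x_j,\cdot)$. Let $E_0$ consist of the elements of $E$ whose germ lies in $\mathcal I$. Krull's intersection theorem gives $\mathcal I=\bigcap_n(\mathcal I+\mathfrak m^n)$, where $\mathfrak m$ is the maximal ideal. Membership of $\mathcal I+\mathfrak m^n$ is a linear condition on finitely many Taylor coefficients, so $E_0$ is closed.

The holomorphic map $z\mapsto\Phi(z,\cdot)$ from $D$ to $E/E_0$ vanishes on $K$, and hence on $D$. So $\{\Phi(z,\cdot):z\in D\}$ is a bounded subset of $E_0$. The space $E_0$ is the union over integers $n>1/\rho$ of the closed, convex, symmetric sets
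$$\{e\in E_0:\ |e(a)|\le n\max_j|\Phi(x_j,a)|\ \text{ whenever }|a-a_0|<1/n\}.$$
By Baire's theorem, one of them contains a ball around the origin. This proves the inequality for $a$ near $a_0$, and compactness extends it to $A$. The statements on $\mathcal D$ follow from Montel's theorem and Cauchy's estimates. □

The next lemma contains the continuity argument. Part (a) is a form of the principle that generic linear perturbations give quadratic growth (cf. Drusvyatskiy et al., 2016). Differentiation along finitely many Gaussian coordinates, used in (b), is in the spirit of Bouleau and Hirsch (1991).

We write $\mathcal F_n\to\mathcal C$ if each point of $\mathcal C$ is a limit of points of $\mathcal F_n$, and each cluster point of a sequence of points of $\mathcal F_n$ lies in $\mathcal C$.

**Lemma A.2.** *Let $\mathcal D\subset H$ be a closed cone with compact unit sphere. Let $\mathcal C$ be any closed cone with $\mathcal C-\mathcal C\subset\mathcal D$. Let $B$ and $M$ be continuous quadratic forms, and let $W$ be centred Gaussian in $H^*$. Suppose that $B(h)>0$ and $\operatorname{Var}W(h)>0$ on $\mathcal D\setminus\{0\}$. Put $Q_w(h)=B(h)-2w(h)$.*

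*(a) Almost surely there are $\hat h\in\mathcal C$ and an integer $k$ such that*
$$Q_W(h)-Q_W(\hat h)\ge\|h-\hat h\|^2/k\quad\text{for all }h\in\mathcal C.\tag{A.3}$$

*(b) $\Pr\{M(\hat h)=x\}=0$ for every $x\ne0$.*

*(c) Let $\mathcal F_n\subset\mathcal D$ be closed sets containing $0$, with $\mathcal F_n\to\mathcal C$. Let random quadratic forms $B_n,M_n$ converge in probability to $B,M$, uniformly on the unit sphere of $\mathcal D$. Let $W_n\to W$ in law. If $\hat h_n$ minimizes $B_n-2W_n$ on $\mathcal F_n$ up to $\eta_n\to0$, then $M_n(\hat h_n)\to M(\hat h)$ in law.*

**Proof.** By compactness, $B(h)\ge c\|h\|^2$ on $\mathcal D$, and each $Q_w$ attains its minimum on $\mathcal C$. Write the Karhunen–Loève expansion as $W=\sum_j\xi_je_j$, with $e_j\in H^*$ and independent standard normal $\xi_j$.

(a) The sum $\sum_je_j(h)^2$ is positive on the compact unit sphere of $\mathcal D$. So, for some $N$, the vector $y(h)=(e_1(h),\dots,e_N(h))'$ satisfies $|y(h)|\ge c\|h\|$ on $\mathcal D$. Condition on $W'=\sum_{j>N}\xi_je_j$, and consider
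$$\varphi(\xi)=\max_{h\in\mathcal C}\{2\xi'y(h)+2W'(h)-B(h)\},\qquad\xi\in\mathbb R^N .$$
This function is convex and grows at most quadratically. By Alexandrov's theorem (Evans and Gariepy, 1992), it has a second order expansion at almost every $\xi$. At such a point there is $\gamma>0$ with
$$\varphi(\xi+z)\le\varphi(\xi)+z'\nabla\varphi(\xi)+\gamma|z|^2\quad\text{for all }z\in\mathbb R^N .$$
If $\hat h$ attains the maximum, then $2y(\hat h)$ is a subgradient, so it equals $\nabla\varphi(\xi)$. For $h\in\mathcal C$ we obtain
$$-Q_W(h)+2z'y(h)\le-Q_W(\hat h)+2z'y(\hat h)+\gamma|z|^2 .$$
The choice $z=y(h-\hat h)/\gamma$ gives $Q_W(h)-Q_W(\hat h)\ge|y(h-\hat h)|^2/\gamma$. Since $h-\hat h\in\mathcal D$, (A.3) follows.

Let $E_k$ be the set of $w$ for which (A.3) holds with constant $k$, and let $\hat h(w)$ be the minimizer. Suppose that $w\in E_k$ and that $h$ minimizes $Q_{w'}$ on $\mathcal C$, for an arbitrary $w'$. Then
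$$\|h-\hat h(w)\|^2/k\le Q_w(h)-Q_w(\hat h(w))\le2\|w'-w\|\,\|h-\hat h(w)\|,$$
so that
$$\|h-\hat h(w)\|\le2k\|w'-w\|.\tag{A.4}$$
Thus $\hat h$ is Lipschitz on $E_k$ and $E_k$ is closed, which settles measurability.

(b) Suppose the claim fails. Then, for some $k$, the closed set $S=\{w\in E_k:M(\hat h(w))=x\}$ has positive probability. By Lebesgue's density theorem and Fubini's theorem, there is an outcome $w=\sum_j\xi_je_j\in S$ such that, for every $N$, the origin is a density point of
$$\Big\{z\in\mathbb R^N:\ w+\sum_{j\le N}z_je_j\in S\Big\}.$$
Fix $N$ and put $w^N=\sum_{j\le N}\xi_je_j$. By the density property, there are $w_\tau\in S$ with $w_\tau=w+\tau w^N+o(\tau)$ as $\tau\downarrow0$.

Since $\mathcal C$ is a cone, $(1+\tau)\hat h(w)$ minimizes $Q_{(1+\tau)w}$. Applying (A.4) at $w_\tau$ gives
$$\|(1+\tau)\hat h(w)-\hat h(w_\tau)\|\le2k\tau\|w-w^N\|+o(\tau).$$
The values of $M$ at these two points are $(1+\tau)^2x$ and $x$. Dividing their difference by $\tau$ and letting $\tau\downarrow0$, we get
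$$2|x|\le4k\,\|M\|\,\|\hat h(w)\|\,\|w-w^N\| .$$
The right side tends to zero as $N\to\infty$, a contradiction.

(c) Let $\rho_n$ be the supremum of $|B_n-B|+|M_n-M|$ on the unit sphere of $\mathcal D$. For all $h\in\mathcal F_n$,
$$Q_{W_n}(\hat h_n)\le Q_{W_n}(h)+\rho_n(\|h\|^2+\|\hat h_n\|^2)+\eta_n.\tag{A.5}$$
Taking $h=0$ shows that $\|\hat h_n\|=O_p(1)$, so $\hat h_n$ is tight in $H$. By the theorems of Prokhorov and Skorokhod, any subsequence has a further subsequence along which versions of $(W_n,\hat h_n,\rho_n)$ converge almost surely to some $(W,h^*,0)$. Since $\mathcal F_n\to\mathcal C$, we have $h^*\in\mathcal C$, and (A.5) shows that $h^*$ minimizes $Q_W$ on $\mathcal C$. By (a), $h^*=\hat h$. Finally, $|M_n(\hat h_n)-M(\hat h_n)|\le\rho_n\|\hat h_n\|^2\to0$ in probability. □

We next eliminate the spline. Write
$$\langle Z,Z'\rangle_n=n^{-1}\sum_{t\le n}\chi_tZ_tZ'_t,\qquad\langle Z,Z'\rangle_P=\mathbb E\,\chi_tZ_tZ'_t ,$$
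and let $\hat\Pi$ and $\Pi$ be the corresponding projections on $\mathcal V_n$. Define
$$B_n(h)=\langle h-\hat\Pi h,h-\hat\Pi h\rangle_n,\qquad M_n(h)=\langle|\nabla_vh|^2,1\rangle_n,\qquad S_n(h)=\sqrt n\,\langle Y,h-\hat\Pi h\rangle_n .$$
After minimizing over $\pi$, we see that $\hat h_n=\sqrt nf^\circ_{\hat\theta_n}$ minimizes $B_n-2S_n$, up to $\eta_n$, on
$$\mathcal F_n=\{\sqrt nf^\circ_\theta:\theta\in\Theta\}.$$
Moreover $n\hat m_n=M_n(\hat h_n)$. For a function $g_0$ of $u$, put
$$S_n^0(h)=\sqrt n\,\langle g_0+\epsilon,h-\hat\Pi h\rangle_n,\qquad W_n(h)=\sqrt n\,\langle\epsilon,\tilde h\rangle_n .$$

**Lemma A.3.** *Under C(i), the following hold in probability, uniformly over $P\in\mathcal P$ and $\|g_0\|_{C^s}\le L$.*

*(a) $\|S^0_n-W_n\|\to0$.*

*(b) $B_n(h,h')-B_P(h,h')\to0$ uniformly for $h,h'$ in a compact subset of $C(K)$, and $M_n-M_P\to0$ uniformly on compact subsets of $H$.*

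**Proof.** Write $J=J_n$. Rescale a fixed polynomial basis to each cell, to get a Lebesgue-orthonormal basis $\psi=(\psi_k)$ of $\mathcal V_n$. It has $O(J)$ elements, each supported on one cell and bounded by $C\sqrt J$. The event that $X_t\in K$ and $U_t$ falls in a given cell has probability at most $C/J$.

By A(iii), the block diagonal matrix $\Gamma=\mathbb E\chi_t\psi\psi'$ has eigenvalues in $[c,C]$. Since $|\langle h,\psi_k\rangle_P|\le CJ^{-1/2}\|h\|_\infty$, it follows that $\|\Pi h\|_\infty\le C\|h\|_\infty$. By (A.2), the sample matrix $\hat\Gamma$ satisfies, in Frobenius norm,
$$\mathbb E|\hat\Gamma-\Gamma|^2\le CJ^{3-2/p}/n\le CJ^{4-4/p}/n\to0 .$$
So $\|\hat\Gamma^{-1}\|\le C$ with probability tending to one.

Suppose that $\langle Z,\psi\rangle_P=0$. Then (A.2) and Hölder's inequality over the cells give
$$\mathbb E|\langle Z,\psi\rangle_n|^2\le\frac{CJ}n\sum_{\rm cells}\|\chi Z\,I_{\rm cell}\|_p^2\le\frac{CJ^{2-2/p}}n\|\chi Z\|_p^2.\tag{A.6}$$

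Put $r=g_0-\Pi g_0$ and $r_h=\bar h-\Pi\bar h$. Since $\tilde h$ is orthogonal to all functions of $u$, the residual $z_h=h-\Pi h$ equals $\tilde h+r_h$. By A(iii), $\|\bar h\|_{C^{s'}}\le C\|h\|_*$. Taylor approximation on each cell and the sup norm bound on $\Pi$ then give
$$\|r\|_\infty\le CJ^{-s/d_0},\qquad\|r_h\|_\infty\le CJ^{-s'/d_0}\|h\|_* .$$

(a) When $\hat\Gamma$ is invertible,
$$S_n^0(h)-W_n(h)=\sqrt n\,\langle\epsilon r_h+rz_h,1\rangle_n-\sqrt n\,\langle\epsilon+r,\psi\rangle_n'\,\hat\Gamma^{-1}\langle z_h,\psi\rangle_n .$$
By (A.6) and (A.1), the last functional has norm $O_p(n^{-1/2}J^{2-2/p})=o_p(1)$.

The first term on the right has mean $\sqrt n\langle r,r_h\rangle_P$, which is bounded in absolute value by $C\sqrt nJ^{-(s+s')/d_0}\|h\|_*$. By (A.2), its variance is at most $C(J^{-s/d_0}+J^{-s'/d_0})^2\|h\|_*^2$. By C(i) and (A.1), its norm also tends to zero.

(b) For fixed smooth $h,h'$, the same bounds give
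$$B_n(h,h')=\langle z_h,z_{h'}\rangle_n-\langle z_h,\psi\rangle_n'\hat\Gamma^{-1}\langle z_{h'},\psi\rangle_n=B_P(h,h')+o_p(1).$$
Both forms are bounded by $\|h\|_\infty\|h'\|_\infty$. A finite net of smooth functions therefore extends the convergence to compact subsets of $C(K)$. The argument for $M_n$ is the same, using (A.2) and the $C^1$ norm. □

From now on, $\mathcal D^\circ$ is the cone of Lemma A.1 for the family $f^\circ_\theta-f^\circ_{\theta'}$, $(\theta,\theta')\in\Theta^2$. Its elements vanish at $v=0$, so no nonzero element is a function of $u$ alone. Since $q\ge L^{-1}$ and the unit sphere is compact, there is $c>0$ such that
$$B_P(h)\ge c\|h\|^2,\qquad M_P(h)\ge c\|h\|^2\qquad(h\in\mathcal D^\circ,\ P\in\mathcal P).\tag{A.7}$$

**Proof of Theorem 1.** The output weights can be multiplied by any number in $[-1,1]$. So the compact sets $\mathcal F_n$ increase, contain $0$, and have a union that is dense in $\mathcal C$. Hence $\mathcal F_n\to\mathcal C$ and $\mathcal C-\mathcal C\subset\mathcal D^\circ$.

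By A(ii), $\operatorname{Var}W_P(h)\ge B_P(h)/L$. In view of (A.7), Lemma A.2 gives uniqueness and excludes nonzero atoms. The cone $\mathcal C$ contains the line through $f^\circ_{\theta_1}$, and $W_P(f^\circ_{\theta_1})\ne0$ almost surely. The minimum is therefore negative, so $\hat h\ne0$ and $M_P(\hat h)>0$. This proves that $G_P$ is continuous.

For uniformity, take any sequence $P_n\in\mathcal P_0$ and any subsequence. Pass to a further subsequence along which the densities converge uniformly on $K$ and $\operatorname{Cov}\{W_{P_n}(h_i),W_{P_n}(h_j)\}$ converges for all $i,j$. Let $B$ and $M$ be the forms built from the limiting density; they satisfy (A.7). By (A.2) and the remark after (A.1), both $W_{P_n}$ and $W_n$ under $P_n$ are tight. The first sequence converges in law to a centred Gaussian $W$ with $\operatorname{Var}W(h)\ge B(h)/L$.

To see that $W_n$ has the same limit, it suffices to consider $W_n(h)$ for fixed $h$. We check that the blocking argument of Ibragimov (1962) is uniform in $P$. Choose $p'\in(2,p)$ with $\lambda>p'/(p'-2)$. By (A.2) with $p'$, truncating and recentring the summands at a high level changes $W_n(h)$ by a uniformly small amount in $L^2$. We may therefore suppose that they are bounded.

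For small $\varepsilon>0$, use blocks of length $\lfloor n^{1/2-\varepsilon}\rfloor$, separated by gaps of length $\lfloor n^{1/2-2\varepsilon}\rfloor$. The covariances are uniformly summable. Hence the gaps are negligible, and the variances of the normalized block sums add up to the long-run variance plus $o(1)$. The characteristic function of the sum of the blocks factorizes up to an error $O(n^{1/2+\varepsilon-\lambda(1/2-2\varepsilon)})$, which tends to zero because $\lambda>1$. Each normalized block sum is $O(n^{-\varepsilon})$, so Lindeberg's theorem applies.

Under the null, $S_n=S_n^0$. By Lemmas A.3 and A.2(c), $n\hat m_n$ converges in law to the variable $M(\hat h)$ defined by $(B,M,W)$. Lemma A.2(c), applied with the constant sets $\mathcal C$ and with $(B_{P_n},M_{P_n},W_{P_n})$, shows that $G_{P_n}$ has the same limit. This limit is continuous, by the argument used for $G_P$. Pólya's theorem makes both convergences uniform in $x$. Since the sequence and the subsequence were arbitrary, the theorem follows. □

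**Proof of Theorem 2.** For each $b\in\mathcal B_T$, let $A_b$ be an event determined by a block of length $b$. Let $\hat P(A_b)$ be the proportion of blocks in which it occurs. The indicators for two blocks whose starting points are $j\ge b$ apart have covariance at most $\alpha_{\rm mix}(j-b+1)$. Hence $\operatorname{Var}\hat P(A_b)\le Cb/T$. By Chebyshev's inequality and (4),
$$P\Big\{\max_{b\in\mathcal B_T}|\hat P(A_b)-P(A_b)|>\varepsilon\Big\}\le\frac C{\varepsilon^2T}\sum_{b\in\mathcal B_T}b\to0,\tag{A.8}$$
uniformly in $P$ and in the events.

(a) Fix a small $\varepsilon>0$. Since $G_P$ is continuous, there are points $x_P^\pm$ with $G_P(x_P^\pm)=1-\alpha\pm\varepsilon$. By Theorem 1 and (A.8), with probability tending to one uniformly on $\mathcal P_0$,
$$\hat G_{T,b}(x_P^-)<1-\alpha<\hat G_{T,b}(x_P^+)\quad\text{for all }b\in\mathcal B_T .$$
On this event, $x_P^-\le\hat c_{T,\hat b}\le x_P^+$. By Theorem 1 again, the rejection probability is within $\varepsilon+o(1)$ of $\alpha$, uniformly on $\mathcal P_0$.

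(b) Take any sequence of laws $P_T$ of the stated form, with components $g_{0,T}$, $\delta_T$ and $\Delta_T$. By passing to subsequences, we may assume that $\Delta_T\to\Delta\in\mathcal K$ and that the densities converge uniformly to some $q$. Let $B$ be the form built from $q$. On a stretch of $n$ observations,
$$S_n=S_n^0+\sqrt n\,\delta_TB_n(\Delta_T,\cdot),\qquad\|S_n\|\le\|S_n^0\|+C\sqrt n\,\delta_T .$$

*Upper bound on the critical value.* Fix $\varepsilon\in(0,\alpha/2)$. Let $A_n$ be the event that $\|S^0_n\|\le C_1$ and that $B_n(h)$ and $M_n(h)$ are both at least $c\|h\|^2$ on $\mathcal D^\circ$. By Lemma A.3, (A.1) and (A.7), we can choose $c$ and $C_1$ so that $P(A_n)\ge1-\varepsilon$ for all large $n$, uniformly in $P$ and $g_0$.

On $A_n$, comparison with $h=0$ gives $c\|\hat h_n\|^2\le2\|S_n\|\|\hat h_n\|+\eta_n$. Hence $n\hat m_n\le C(1+n\delta_T^2)$. By (A.8), with probability tending to one,
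$$\hat c_{T,\hat b}\le C(1+\delta_T^2\max\mathcal B_T)=o(T\delta_T^2).\tag{A.9}$$

*A network correlated with $\Delta$.* The signed measure $d\nu=\tilde\Delta q\,dx$ on $K$ is nonzero, and $B(\Delta,f_\theta^\circ)=\int f_\theta\,d\nu$. Suppose that this integral vanishes on $\Theta$. Being analytic in $\theta$, it then vanishes for all real weights.

Keep one unit in each layer. If there are at least two hidden layers, then $\int\phi(a_0+a_1z)\,d\nu=0$ for all $a_0,a_1$, where $z$ is the output of the last hidden layer but one. Differentiating at $a_1=0$, with $\phi'(a_0)\ne0$, gives $\int z\,d\nu=0$. By repeating this step, we reach $\int\phi(a_0+a'x)\,d\nu=0$ for all $a_0$ and $a$. No derivative of $\phi$ vanishes identically, so differentiation at $a=0$ shows that all moments of $\nu$ vanish. This is impossible. After a change of sign if needed, there is thus $\theta_2\in\Theta$ with $\beta=B(\Delta,f^\circ_{\theta_2})>0$.

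*Lower bound on the statistic.* For $0<\tau\le1/L$, the function $h=\tau\sqrt T\delta_Tf^\circ_{\theta_2}$ belongs to $\mathcal F_T$. Since $T\delta_T^2\to\infty$, Lemma A.3 gives
$$B_T(h)-2S_T(h)\le T\delta_T^2\{C\tau^2-2\tau\beta+o_p(1)\}.$$
For a small fixed $\tau$, the right side is at most $-\tau\beta T\delta_T^2$ with probability tending to one. As $B_T\ge0$, it follows that
$$2\|S_T\|\,\|\hat h_T\|\ge\tau\beta T\delta_T^2-\eta_T .$$
On $A_T$ this gives $\|\hat h_T\|\ge c\sqrt T\delta_T$, and hence $T\hat m_T\ge cT\delta_T^2$. Together with (A.9), this shows that the lower limit of the power is at least $1-\varepsilon$. Let $\varepsilon\downarrow0$. □

**Proof of Corollary 3.** (a) Apply Theorem 2(b) with $g_0=0$, $\delta=1$, $\mathcal K=\{g\}$ and $\kappa_T=T$.

(b) Put $g_0(u)=F(u,0,a)$ and $\delta=\|g-g_0\|_\infty$. Apply Lemma A.1 to the family $F(u,v,a)-F(u,0,a)$. With Cauchy's estimates it gives $m(P)\le C\delta^2$. It also shows that the functions $(g-g_0)/\delta$ have compact closure $\mathcal K$ in $C(K)$. The elements of $\mathcal K$ have sup norm one and vanish at $v=0$, so none is a function of $u$ alone.

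Both $\delta$ and $\|g_0\|_{C^s}$ are bounded over $a\in A$. The test does not depend on $L$, and $\mathcal P$ grows with $L$. Theorem 2(b) therefore applies after increasing $L$.

(c) Take independent observations, with $X_t$ uniform on $K$ and independent standard normal errors. Compare $g=0$ with $g=\gamma T^{-1/2}f_{\theta_1}$, where the constant $\gamma$ is chosen so that $m(P)=\kappa_T/T$. For large $T$, the latter function is a network with weights in $\Theta$. Under the null, the log likelihood ratio converges to $N(-\sigma^2/2,\sigma^2)$, where $\sigma^2=\gamma^2\mathbb Ef_{\theta_1}(X_t)^2$. The two sequences of laws are thus mutually contiguous. Power tending to one would force the null rejection probability to tend to one. □

**Proof of Theorem 4.** We begin with an observation used in both parts. Put $M(h)=\mathbb E\chi_t|\nabla_vh(X_t)|^2$. Suppose that $M(f_\theta)>0$ at every minimizer of $\mathbb E\chi_t\{g(X_t)-f_\theta(X_t)\}^2$. By compactness and the uniform ergodic theorem, $\hat m_T\ge c$ with probability tending to one. All block statistics satisfy $b\hat m_{b,t}\le Cb=o(T)$. So the rejection probability tends to one. This proves the last assertion of (a).

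(a) Let $g$ be free of $v$, and take $\ell=0$ in the definition of $H$. Let $\mathcal D$ be the cone of Lemma A.1 for the family $f_\theta-f_{\theta'}$, and put $\mathcal F(t)=\{(f_\theta-g)/t:\theta\in\Theta\}$ for $t>0$.

*The limit law.* Fix $h\in H$. Both $\|f_\theta-g\|^2$ and the inner product of $f_\theta-g$ with $h$ are analytic in $\theta$. The bounded function $t\mapsto\operatorname{dist}(h,\mathcal F(t))$ is therefore globally subanalytic. Such a function is monotone near zero (van den Dries and Miller, 1996), so it has a limit as $t\downarrow0$.

Let $\mathcal C_g$ be the set of $h$ for which this limit is zero. It is closed. It is a cone, because $\operatorname{dist}(ch,\mathcal F(t))=c\operatorname{dist}(h,\mathcal F(ct))$ for $c>0$. The existence of the limit also gives $\mathcal F(n^{-1/2})\to\mathcal C_g$ and $\mathcal C_g-\mathcal C_g\subset\mathcal D$.

The function $\sqrt n(f_{\hat\theta_n}-g)$ nearly minimizes $\langle h,h\rangle_n-2\sqrt n\langle\epsilon,h\rangle_n$ on $\mathcal F(n^{-1/2})$. As in the proof of Theorem 1, $\sqrt n\langle\epsilon,\cdot\rangle_n$ converges in law to a centred Gaussian $W$. Here $\operatorname{Var}W(h)\ge B(h)/L$, where now $B(h)=\langle h,h\rangle_P$. The empirical quadratic forms converge uniformly on compact sets, by (A.2) and a finite net. Nonzero elements of $\mathcal D$ are analytic, so $B$ is positive on them. By Lemma A.2, $T\hat m_T\to M(\hat h)$ in law, and the only possible atom is at zero.

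*No atom at zero.* Let $H_0$ be the subspace of functions in $H$ that are free of $v$, and put $\mathcal C_0=\mathcal C_g\cap H_0$. We show that through each $h\in\mathcal C_0$ there is a differentiable two-sided curve in $\mathcal C_g$ whose tangent $e(h)$ is analytic and depends on $v$.

Write $h=\lim(f_{\vartheta_n}-g)/t_n$, with $t_n\downarrow0$. By Lemma A.1, the convergence is locally uniform on $D$. We may therefore set the weights leaving $v$ to zero without changing the limit. Now make the weights leaving $v_1$ equal to $\sigma$ times those leaving $u_j$, where $|\sigma|\le1$. This stays in $\Theta$, and replaces the argument $u_j$ by $u_j+\sigma v_1$. There are three cases.

1. If $g$ is not constant, take the first $j$ with $\partial_{u_j}g\not\equiv0$, and $\sigma=\tau t_n$. The limit is $h+\tau v_1\partial_{u_j}g$, so $e(h)=v_1\partial_{u_j}g$.
2. If $g$ is constant and $h$ is not, take the first $j$ with $\partial_{u_j}h\not\equiv0$, and $\sigma=\tau$ with $|\tau|$ small. The limit is $h$ with $u_j$ replaced by $u_j+\tau v_1$, so $e(h)=v_1\partial_{u_j}h$.
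3. If both are constant, use instead the networks $g+t_n(h+\tau f_{\theta_1})$. Their weights lie in $\Theta$ for large $n$, because $|g|<R$. So $e(h)=f_{\theta_1}$.

By Lemma A.2(a), $Q_W$ almost surely has a unique minimizer $\hat h_0$ on $\mathcal C_0$. This minimizer is a function of the restriction $W|_{H_0}$. If $M(\hat h)=0$, analyticity gives $\hat h\in\mathcal C_0$, and so $\hat h=\hat h_0$. Differentiation along the curve then gives
$$W(e)=B(\hat h_0,e),\qquad e=e(\hat h_0).\tag{A.10}$$
Given $W|_{H_0}$, both $e$ and the right side of (A.10) are fixed. The left side is normal, with variance
$$\inf_{h\in H_0}\operatorname{Var}W(e-h)\ge L^{-1}\inf_{h\in H_0}B(e-h)>0 .$$
The last inequality holds because $e$ is analytic and depends on $v$, and the design dominates a multiple of Lebesgue measure on a cube. Hence (A.10) has probability zero, and the limit law is continuous. The proof of Theorem 2(a), applied to the single law $P$, shows that the rejection probability tends to $\alpha$.

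(b) Write $f_{\theta_1}(x)=F_1(v_1)$, and put $g(u)=F_1(\tfrac12\sin Nu_1)$. Networks with weights in $\Theta$ have uniformly bounded derivatives on $K$, so for large $N$ the function $g$ is not one of them. Let $U_t$ be uniform on $[-1,1]^{d_0}$. The networks that are free of $v$ form a compact set. Their mean squared distances from $g$ are therefore at least some $c_0>0$, which does not depend on the conditional law of $V_t$.

Give $V_t$ a smooth positive conditional density on $[-1,1]^{d-d_0}$, so concentrated near $v_1=\tfrac12\sin Nu_1$ that $\mathbb E\{f_{\theta_1}(X_t)-g(U_t)\}^2<c_0$. Take independent observations with standard normal errors. This law belongs to $\mathcal P_0$ for large $L$. Every best approximating network depends on $v$, so the observation at the start of the proof applies. □
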